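# Lazy Steiner Points and Instance-Optimal Movement in Smoothed Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard guarantees for Smoothed Online Convex Optimization (SOCO) allow the learner's movement to grow with the horizon $T$ even when the best trajectory stands still. We show that this is avoidable. We introduce LazySteiner, which gives the functional Steiner point a laziness slack. In any $d$-dimensional normed space, with one-step look-ahead and unit movement price, it moves $O(d)P^\star$ and exceeds the optimal offline cost by $O(d)P^\star$, where $P^\star$ is the distance moved by the offline optimum. The competitive ratio of convex function chasing therefore need only multiply the *movement* part of the optimal cost. Without look-ahead, we exceed the cost of every comparator of path length $P$ by $O(d\sqrt{(1+P^\star)(1+P)})$, so that $P^\star$ replaces $T$ in the minimax rate. Finally, we give one learner with dynamic regret $\tilde O(d^{1/4}\sqrt{T(1+P)})$ and movement $\tilde O(\sqrt d)(1+M^\star)$. Here $M^\star$ is the length of the shortest trajectory, chosen in hindsight, that meets the minimax regret bound on the given losses. We prove that both exponents of $d$ are optimal.

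## 1 INTRODUCTION

In SOCO, a learner chooses points $x_1,\dots,x_T\in\mathbb R^d$ and pays both for convex losses $f_t(x_t)$ and for moving. Every trajectory $u$ starts from $u_0=0$. Its hitting cost, path length, and total cost at movement price $\lambda>0$ are
$$
H(u)=\sum_{t=1}^T f_t(u_t),\qquad P(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|,\qquad C_\lambda(u)=H(u)+\lambda P(u).
$$
We write $\mathrm{OPT}_\lambda=\min_u C_\lambda(u)$ and consider both standard information models.

- In the *look-ahead* model, $f_t$ is shown before $x_t$ is chosen. The norm is arbitrary. The losses are proper, closed, convex and bounded below, and may take the value $+\infty$.
- In the *fully online* model, the function $f_t$ is shown after $x_t$ is chosen. The norm is Euclidean, $\lambda\ge1$, and $T$ is known. Actions lie in a compact convex subset $\mathcal X\ni0$ of the unit ball. The losses are convex and $1$-Lipschitz on $\mathcal X$, and $+\infty$ outside it.

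**Two guarantees.** With look-ahead and nonnegative losses, the functional Steiner point has cost at most $(d+1)\mathrm{OPT}_\lambda$ (Sellke, 2020). In the fully online model, the usual metric is dynamic regret with switching cost,
$$
\mathcal R_T(u)=C_1(x)-H(u),
$$
whose minimax rate is $\sqrt{T(1+P(u))}$ (Zhang et al., 2018, 2021). Mhaisen and Iosifidis (2026a) asked how lazy a learner can be while keeping this rate. Their $k$-lazyGD accumulates gradients over phases of $k$ rounds. They find the largest order of $k$ that preserves the rate, and give per-round conditions under which accumulation reduces movement.

**Unnecessary movement.** Neither guarantee ties the learner's movement to what the instance requires. Take $\mathcal X=[-1,1]$ and $f_t(x)=(-1)^tx$. Summation by parts gives $H(u)\ge-P(u)$, so standing at $0$ is optimal for every $\lambda\ge1$. Yet for every $k$, $k$-lazyGD with step size $\eta\le1$ alternates between $0$ and $\eta$. At the step sizes that give minimax regret, it moves $\Omega(\sqrt T)$. The functional Steiner point moves $\Omega(T/\lambda)$.

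**Instance benchmarks.** There are two natural measures of the movement that an instance requires. The first is $P^\star=P(u^\star)$, where $u^\star$ is any minimizer of $C_\lambda$. For the second, in the fully online model, call a trajectory $v$ *$c$-admissible* if
$$
H(v)\le H(u)+c\sqrt{T(1+P(u))}\qquad\text{for all }u\in\mathcal X^T. \tag{1}
$$
Let $M^\star_c$ be the least path length of a $c$-admissible trajectory. Any algorithm that meets the minimax bound with constant $c$ on these losses moves at least $M_c^\star$, even if it knows them in advance. We ask whether an online learner can match these benchmarks on every loss sequence.

**Contributions.** Put $\alpha=d$ for a general norm, and $\alpha=\min\{d,\sqrt{2d\ln(T+1)}\}$ for the Euclidean norm. Our algorithms are deterministic, and $O(\cdot)$ hides only absolute constants.

Our first result (Theorem 6) is that, with look-ahead, LazySteiner satisfies
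$$
P(x)\le18\alpha P^\star,\qquad C_\lambda(x)\le\mathrm{OPT}_\lambda+62\alpha\lambda P^\star .
$$
Competitive analysis bounds the excess cost by $O(\alpha)\mathrm{OPT}_\lambda$, which includes the entire hitting cost of the optimum. To our knowledge, a bound by the optimum's movement alone was known only on the line (Lin et al., 2013).

Second, in the fully online model, we obtain for every comparator $u$ (Theorem 9)
$$
C_\lambda(x)-C_\lambda(u)=O\Big(\alpha\lambda\sqrt{(1+P^\star)(1+P(u))}\Big).
$$
Since $P^\star\le T$, this recovers the minimax rate for $\lambda=1$ in each fixed dimension. It improves on that rate whenever $P^\star=o(T)$.

Third, for any $c\ge2$, one fully online learner guarantees (Theorem 10)
$$
P(x)=O\big(\alpha(1+M_c^\star)\big),\qquad \mathcal R_T(u)=O\Big(c\sqrt{\alpha T(1+P(u))}\,\log(2+M_c^\star)\Big)\quad\text{for all }u .
$$
Theorem 3 shows that the factor $\sqrt d$ in movement and the factor $c\,d^{1/4}$ in regret are both necessary. It also shows that the logarithm cannot be replaced by a constant.

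## 2 THE LAZY STEINER POINT

This section uses the look-ahead model. Fix a *slack* $\rho>0$ and an internal *price* $r\ge8\alpha\rho$. Let $B_a$ be the closed ball of radius $a$ in the dual norm. For $\theta\in B_r$, put $G_0(\theta)=0$ and
$$
G_t(\theta)=\inf_{u_1,\dots,u_t}\big\{C_r(u_{1:t})-\langle\theta,u_t\rangle\big\},
$$
where $C_r(u_{1:t})$ is the cost over the first $t$ rounds. This is the concave conjugate of the work function. It is concave and bounded on $B_r$, and $G_T(0)=\mathrm{OPT}_r$.

In the interior of $B_r$ the objective is coercive, so the infimum is attained. If $y_t(\theta)$ is the last point of a minimizer, then $-y_t(\theta)$ is a supergradient of $G_t$. Hence $y_t=-\nabla G_t$ almost everywhere.

Let $\vartheta$ be uniform on $B:=B_{r-4\rho}$. For a function $F$, write $\bar F(p)=\mathbb E F(p+\vartheta)$. Then $\bar G_t$ is concave on $B_{4\rho}$. By dominated convergence, it is differentiable in the interior of that ball. Starting from $z_0=0$ and $p_0=0$, the algorithm LazySteiner$(\rho,r)$ sets
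$$
p_t\in\operatorname*{argmax}_{p\in B_{2\rho}}\big\{\bar G_t(p)+\langle p,z_{t-1}\rangle\big\},\qquad z_t=-\nabla\bar G_t(p_t)=\mathbb E\,y_t(p_t+\vartheta). \tag{2}
$$

At $\rho=0$, this is Sellke's functional Steiner point. For $\rho>0$, the center $p_t$ of the averaging ball shifts so as to keep the action in place. The action changes only when that center reaches the boundary of $B_{2\rho}$.

Define $V_t=\bar G_t(p_t)+\langle p_t,z_t\rangle$, so that $V_0=0$.

**Lemma 1.** *The following hold.*

1. *For $t\ge1$, $\langle p_t,z_t-z_{t-1}\rangle=-2\rho\|z_t-z_{t-1}\|$.*
2. *For $t\ge0$ and $p\in B_{4\rho}$, $\bar G_t(p)+\langle p,z_t\rangle\le V_t$.*
3. *For $t\ge1$, every path $u_{1:t}$, and all $\theta,\theta'\in B_r$,*
$$
C_r(u_{1:t})-\langle\theta,u_t\rangle\ \ge\ G_{t-1}(\theta')+f_t(u_t)-\langle\theta-\theta',u_t\rangle .
$$

*Proof.* The objective in (2) has gradient $z_{t-1}-z_t$ at $p_t$. Thus $p_t$ maximizes $\langle p,z_{t-1}-z_t\rangle$ over $B_{2\rho}$, which is part 1. Part 2 is the tangent inequality for the concave function $\bar G_t$ at $p_t$. For part 3, use $r\|u_t-u_{t-1}\|\ge\langle\theta',u_t-u_{t-1}\rangle$, followed by $C_r(u_{1:t-1})-\langle\theta',u_{t-1}\rangle\ge G_{t-1}(\theta')$. ∎

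## 3 LOWER BOUNDS FOR STABLE LEARNERS

Before analyzing (2), we establish what a fully online learner must pay to match $M_c^\star$. The next lemma certifies that this benchmark is small.

**Lemma 2.** *Suppose a trajectory $a$ and a number $Y\ge0$ satisfy $H(a)\le H(u)+Y+\frac c2\sqrt{T(1+P(u))}$ for all $u$. Then*
$$
1+M_c^\star\le8(1+P(a))+\frac{8Y^2}{c^2T}.
$$

*Proof.* Let $v$ minimize $H(v)+c\sqrt{T(1+P(v))}$. It is $c$-admissible. Comparing it with $a$, and then applying the hypothesis with $u=v$, gives
$$
\tfrac c2\sqrt{T(1+P(v))}\le Y+c\sqrt{T(1+P(a))}.
$$
Squaring proves the claim. ∎

We also use the following result of Zhang et al. (2018). There is an absolute constant $\gamma\ge1$ such that, over $n$ fully online rounds with linear losses of norm at most $1$, their deterministic algorithm Ader satisfies
$$
H(x)-H(u)\le\gamma\sqrt{n\Big(1+\sum_{t=2}^n\|u_t-u_{t-1}\|\Big)}\qquad\text{for all }u. \tag{3}
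$$

Below, static regret means the excess hitting cost over the best fixed point.

**Theorem 3.** *Let $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$ and $c\ge1$. Consider any fully online learner, possibly randomized.*

*(a) If $T\ge d$, there is a loss sequence with $M_c^\star\le1$ and $P^\star\le1$ on which the learner has expected movement at least $\sqrt d/4$ or expected static regret at least $T/(8\sqrt d)$.*

*(b) There is an absolute constant $L$ with the following property. Suppose $\mathbb EP(x)\le A(1+M_c^\star)$ on every loss sequence, where $A\ge1$. If $S\ge1$ is an integer with $T\ge(LcAd)^{4^{S+1}}$, then on some sequence the expected static regret is $\Omega(c\,d^{1/4}\sqrt{TS})$.*

*Proof.* (a) The losses will be affine, so we may replace the learner by its mean trajectory. Use $d$ phases of $\lfloor T/d\rfloor$ rounds, followed by zero losses. In phase $i$, let $f_t(x)=d^{-1/2}-\sigma_ix_i$. Choose the sign $\sigma_i$ so that $\sigma_ix_i\le0$ at the learner's first action of the phase.

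The losses are nonnegative and all vanish at the unit vector $\sigma/\sqrt d$. Hence $M_c^\star\le1$ and $P^\star\le1$. If the learner moves less than $\sqrt d/4$ in total, then in at least half of the phases it moves less than $1/(2\sqrt d)$. It loses at least $1/(2\sqrt d)$ in each round of those phases, and there are at least $T/4$ such rounds.

(b) For $0\le s\le S$, set
$$
Q=\frac{c^2\sqrt d\,T}{4\gamma^2},\qquad N_s=\big(d\lceil LA\rceil\big)^{4^s},\qquad w_s=\big\lfloor\sqrt{Q/N_s}\big\rfloor .
$$
For large $L$, the hypothesis on $T$ gives $T/N_S\ge\max\{4\gamma^2,c^2\sqrt d\}$. Therefore $w_s\ge1$ and $\sum_{s=1}^SN_sw_s\le2\sqrt{QN_S}\le T$.

The sequence has stages $s=1,\dots,S$, followed by zero losses. Stage $s$ has $N_s$ blocks of $w_s$ rounds. Its first $N_s/d$ blocks use coordinate $1$, the next $N_s/d$ use coordinate $2$, and so on. Each block draws an independent uniform sign $\sigma$ and repeats the loss $-\sigma x_i$, where $i$ is its coordinate. We call negative loss *gain*.

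*The benchmark after stage $s$.* Replace all losses after stage $s$ by zero, and take any $u$. Let $y_k\in[-1,1]$ be $\sqrt d$ times the average of the active coordinate of $u$ over block $k$ of stage $s$. Block averaging does not increase variation, and the active coordinate changes fewer than $d$ times. So the sequence $(y_k)$ has variation at most $\sqrt dP(u)+2d$.

Run Ader on $[-1,1]$ with the losses $y\mapsto-\sigma_ky$ of this stage, and let $Z$ be its total gain. It does not depend on $u$. It is a martingale sum, so $\mathbb EZ^2\le N_s$. By (3), the gain of $u$ in stage $s$ is
$$
\frac{w_s}{\sqrt d}\sum_k\sigma_ky_k\le\frac{w_s|Z|}{\sqrt d}+\gamma\sqrt{3Q}+\frac c2\sqrt{TP(u)} .
$$
Earlier stages contribute at most $2\sqrt{QN_{s-1}/d}$. Since $N_{s-1}\ge d$, Lemma 2 applies with $a=0$ and $\mathbb EY^2=O(QN_{s-1}/d)$. Thus the truncated sequence has $\mathbb E(1+M_c^\star)=O(N_{s-1})$.

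*The learner's gain.* Through stage $s$, the learner cannot distinguish the full sequence from the truncated one. Its expected movement in that stage is therefore $O(AN_{s-1})$.

Its first action in a block is independent of the block's sign. So its expected gain in the block is at most $w_s$ times its expected movement there. As $\sqrt{N_s}=N_{s-1}^2$, its total expected gain is at most
$$
\sum_{s=1}^SO\big(A\sqrt Q/N_{s-1}\big)\le\sqrt Q/8
$$
when $L$ is large.

*The comparator's gain.* Apply Khintchine's inequality, $\mathbb E|\sum_ka_k\sigma_k|\ge(\sum_ka_k^2/2)^{1/2}$, in each coordinate. The best fixed point has expected gain at least $(\sum_{s=1}^SN_sw_s^2/2)^{1/2}\ge\sqrt{SQ/8}$. The expected regret is thus at least $\sqrt{SQ}/5$. ∎

**Remarks.** Part (a) adapts the cube construction of Friedman and Linial (1993). Part (b) shows that instance-optimal movement has a price in regret. A factor $d^{1/4}$ is needed even when $A$ is a small power of $T$. For fixed $c,d$ and polylogarithmic $A$, a further factor $\sqrt{\log\log T}$ is needed.

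## 4 ANALYSIS OF LazySteiner

We return to the look-ahead model. The analysis is in terms of the gap
$$
\Gamma=\mathrm{OPT}_r-\mathrm{OPT}_\rho ,
$$
which measures how much the offline optimum suffers when movement becomes more expensive.

### 4.1 A Monotone Reparametrization

The usual analysis of the Steiner point rests on the fact that $G_t$ increases with $t$ when the losses are nonnegative. Its total increase is of the order of the whole optimal cost. We show that, after a small shift of its argument, a much larger quantity can be subtracted from $G_t$ without losing monotonicity.

**Proposition 4.** *There are $\zeta_0,\dots,\zeta_T\in B_\rho$ with $\zeta_T=0$, and reals $m_1,\dots,m_T$, such that the functions*
$$
\Phi_t(\theta)=G_t(\theta+\zeta_t)-\sum_{\tau\le t}m_\tau,\qquad\theta\in B_{r-\rho},
$$
*satisfy $0=\Phi_0\le\Phi_1\le\dots\le\Phi_T\le2\Gamma$ pointwise.*

*Proof.* Let $v$ minimize $C_\rho$. The movement term is finite and continuous, so the subdifferential sum and chain rules apply. With $\zeta_T=0$, they give vectors $\zeta_0,\dots,\zeta_{T-1}\in B_\rho$ such that
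$$
\langle\zeta_{t-1},v_t-v_{t-1}\rangle=\rho\|v_t-v_{t-1}\|,\qquad\zeta_t-\zeta_{t-1}\in\partial f_t(v_t).
$$
Put $m_t=\min_x\{f_t(x)-\langle\zeta_t-\zeta_{t-1},x\rangle\}$. This minimum is attained at $v_t$, and summation by parts gives $\sum_tm_t=\mathrm{OPT}_\rho$.

Apply Lemma 1(3) to the pair $\theta+\zeta_t$, $\theta+\zeta_{t-1}$, and take the infimum over paths. This gives $G_t(\theta+\zeta_t)\ge G_{t-1}(\theta+\zeta_{t-1})+m_t$, that is, $\Phi_t\ge\Phi_{t-1}$.

Finally, $\Phi_T$ is concave and nonnegative, and $\Phi_T(0)=\Gamma$. Hence $\Phi_T(\theta)\le2\Gamma-\Phi_T(-\theta)\le2\Gamma$. ∎

**Remark.** The shifts $\zeta_t$ depend on future losses, so the algorithm cannot use them. They enter only the proof. The slack makes the algorithm tolerate all shifts of this size.

### 4.2 Iterate Stability

Define the potential
$$
\Psi_t=V_t-\bar G_t(\zeta_t)-\langle\zeta_t,z_t\rangle .
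$$
We have $\Psi_0=0$, and $\Psi_t\ge0$ by Lemma 1(2).

**Proposition 5.** *The iterates satisfy $\Psi_T+\rho P(z)\le18\alpha\rho\,\Gamma/r$.*

*Proof.* Put $e_t=p_t-\zeta_t\in B_{3\rho}$ and $D_t=\Phi_t-\Phi_{t-1}\ge0$. By definition,
$$
\Psi_t=\bar\Phi_t(e_t)-\bar\Phi_t(0)+\langle e_t,z_t\rangle .
$$
Lemma 1(2), at time $t-1$ and with $p=e_t+\zeta_{t-1}\in B_{4\rho}$, gives
$$
\Psi_{t-1}\ge\bar\Phi_{t-1}(e_t)-\bar\Phi_{t-1}(0)+\langle e_t,z_{t-1}\rangle .
$$
By Lemma 1(1) and $\zeta_t\in B_\rho$, we have $\langle e_t,z_t-z_{t-1}\rangle\le-\rho\|z_t-z_{t-1}\|$. Subtracting the two displays therefore yields
$$
\Psi_t-\Psi_{t-1}+\rho\|z_t-z_{t-1}\|\le\bar D_t(e_t)-\bar D_t(0). \tag{4}
$$

Let $U=B+\operatorname{conv}\{0,e_1,\dots,e_T\}$, which is contained in $B_{r-\rho}$. Since $D_t\ge0$ and $B+e_t\subseteq U$,
$$
\bar D_t(e_t)-\bar D_t(0)\le\frac1{\operatorname{vol}B}\int_{U\setminus B}D_t .
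$$
Proposition 4 gives $\sum_tD_t\le2\Gamma$ pointwise. Summing (4), we obtain
$$
\Psi_T+\rho P(z)\le2\Gamma\Big(\frac{\operatorname{vol}U}{\operatorname{vol}B}-1\Big). \tag{5}
$$

The radius of $B$ is at least $r/2$. So for any norm, the volume ratio is at most $(1+6\rho/r)^d$.

For the Euclidean norm we also use Urysohn's inequality (Schneider, 2014). For a convex body $U$ and $\omega$ uniform on the unit sphere, it states that
$$
(\operatorname{vol}U/\operatorname{vol}B_1)^{1/d}\le\mathbb E\max_{\theta\in U}\langle\theta,\omega\rangle .
$$
Each $\langle e_t,\omega\rangle$ is sub-Gaussian with variance proxy $9\rho^2/d$. The right side is thus at most $r-4\rho+3\rho\sqrt{2\ln(T+1)/d}$.

In both cases the volume ratio is at most $\exp(6\alpha\rho/r)$. The exponent is at most $3/4$, and $e^x-1\le\frac32x$ on $[0,3/4]$. Substituting in (5) completes the proof. ∎

### 4.3 Cost Analysis

**Theorem 6.** *For $r\ge8\alpha\rho$, LazySteiner$(\rho,r)$ satisfies*
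$$
P(z)\le\frac{18\alpha}r\,(\mathrm{OPT}_r-\mathrm{OPT}_\rho),\qquad H(z)\le\mathrm{OPT}_r+\frac{36\alpha\rho}r\,(\mathrm{OPT}_r-\mathrm{OPT}_\rho). \tag{6}
$$
*In particular, with $\rho=\lambda$ and $r=8\alpha\lambda$, for every minimizer $u^\star$ of $C_\lambda$,*
$$
P(z)\le18\alpha P^\star,\qquad H(z)\le H(u^\star)+44\alpha\lambda P^\star,\qquad C_\lambda(z)\le\mathrm{OPT}_\lambda+62\alpha\lambda P^\star .
$$

*Proof.* The movement bound follows from Proposition 5.

For the hitting cost, apply Lemma 1(3) with $\theta=p_t+\vartheta$, $\theta'=p_{t-1}+\vartheta$, and a path attaining $G_t(\theta)$. Averaging and using Jensen's inequality for $f_t$ gives
$$
\bar G_t(p_t)\ge\bar G_{t-1}(p_{t-1})+f_t(z_t)-\langle p_t-p_{t-1},z_t\rangle .
$$
Equivalently,
$$
f_t(z_t)\le V_t-V_{t-1}-\langle p_{t-1},z_t-z_{t-1}\rangle .
$$
Summing over $t$ gives $H(z)\le V_T+2\rho P(z)$.

Since $\zeta_T=0$, we have $V_T=\Psi_T+\bar G_T(0)$. Concavity gives $\bar G_T(0)\le G_T(0)=\mathrm{OPT}_r$. Proposition 5 now yields (6).

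For the last claims, use $\mathrm{OPT}_r\le H(u^\star)+rP^\star$, which also gives $\Gamma\le rP^\star$. ∎

**Remarks.** For indicator functions of convex sets, the problem is convex body chasing. Its competitive ratio is $\Omega(d)$ in every norm when the horizon is unrestricted (Christianson, 2026). The factor $d$ in Theorem 6 is therefore optimal in every norm.

For later use, put $\kappa=180$. The two bounds in (6) give
$$
C_{8\rho}(z)\le\mathrm{OPT}_r+\frac{\kappa\alpha\rho}r\,(\mathrm{OPT}_r-\mathrm{OPT}_\rho). \tag{7}
$$

## 5 LEARNING THE PRICE AND THE SLACK

We now assume the domain and losses of the fully online model. Look-ahead procedures remain available as subroutines, since we will play their outputs one round late.

### 5.1 An Ensemble over Prices

A large price $r$ suits slow comparators, and a small one suits fast comparators. We combine several prices, using the one-dimensional case of LazySteiner as the meta-learner.

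**Lemma 7.** *For each $\rho>0$ and integer $j\ge0$, there is a look-ahead algorithm $\mathcal A(\rho,j)$ with the following property. Put $r_i=\kappa\alpha\rho2^{j-i}$. If*
$$
\mathrm{OPT}_{\kappa\alpha\rho}-\mathrm{OPT}_\rho\le3\alpha\rho4^j,
$$
*then its trajectory $z$ satisfies $P(z)=O(\alpha4^j)$ and*
$$
C_{8\rho}(z)\le\mathrm{OPT}_{r_i}+O(\alpha\rho2^{i+j})\qquad(0\le i\le j).
$$

*Proof.* For a trajectory $a$, write $\mathcal E(a)=C_{8\rho}(a)-\mathrm{OPT}_\rho$. Note that $\mathcal E(a)\ge7\rho P(a)$.

*Merging two trajectories $a,b$.* Put $\ell_t^a=f_t(a_t)+8\rho\|a_t-a_{t-1}\|$, and define $\ell_t^b$ likewise. Consider the auxiliary problem on $[0,1]$ with norm $2|\cdot|$ and losses $w\mapsto(1-w)\ell_t^a+w\ell_t^b$. Mark its costs by a prime.

Any weight path $w$ defines a trajectory $z_t=(1-w_t)a_t+w_tb_t$. Since $\mathcal X$ has diameter at most $2$,
$$
\|z_t-z_{t-1}\|\le(1-w_t)\|a_t-a_{t-1}\|+w_t\|b_t-b_{t-1}\|+2|w_t-w_{t-1}| .
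$$
By convexity, $C_\mu(z)\le C'_\mu(w)$ for every $\mu\le8\rho$. In particular, $\mathrm{OPT}'_\rho\ge\mathrm{OPT}_\rho$. Using constant weights,
$$
\mathrm{OPT}'_q\le\min\{C_{8\rho}(a),C_{8\rho}(b)\}+2q .
$$
Generate $w$ by LazySteiner$(\rho,q)$ with $q=\kappa\rho2^j$. Then (7), in dimension one, gives
$$
\mathcal E(z)\le(1+2^{-j})\big(\min\{\mathcal E(a),\mathcal E(b)\}+2q\big). \tag{8}
$$

*The ensemble.* Let $a^i$ be the trajectory of LazySteiner$(\rho,r_i)$, and put $\Gamma_i=\mathrm{OPT}_{r_i}-\mathrm{OPT}_\rho$. By (7), $\mathcal E(a^i)\le(1+2^{i-j})\Gamma_i$.

Start from $a^j$, merge in $a^{j-1},\dots,a^0$ in that order, and output the result $z$. The trajectory $a^i$ passes through at most $i+1\le2^i$ merges. Iterating (8),
$$
\mathcal E(z)\le\exp(2^{i-j+1})\big(\Gamma_i+2\kappa\rho2^{i+j}\big).
$$
For $i=j$, this gives $\mathcal E(z)=O(\alpha\rho4^j)$, and hence the movement bound. For general $i$, the inequality $e^{-x}\ge1-x$ gives
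$$
\mathcal E(z)\le\Gamma_i+2\kappa\rho2^{i+j}+2^{i-j+1}\mathcal E(z)=\Gamma_i+O(\alpha\rho2^{i+j}).\qquad∎
$$

### 5.2 Horizon-Free Dynamic Regret

Both remaining algorithms work in epochs $j=0,1,\dots$. Epoch $j$ starts a fresh copy of $\mathcal A(\rho_j,j)$, with $\rho_j\ge\lambda$, and we denote its trajectory by $z^{(j)}$. The learner plays the origin in the first round of the epoch. In each later round of the epoch, it plays that copy's output from the preceding round.

By Lipschitzness, this delay adds at most $P(z^{(j)})$ to the hitting cost. Returning to the origin at most doubles the movement. Since $1+2\lambda\le8\rho_j$,
$$
P(x)\le2\sum_jP(z^{(j)}),\qquad C_\lambda(x)\le\sum_jC_{8\rho_j}(z^{(j)}). \tag{9}
$$

For an interval $I$ of rounds, let $H_I$ be the hitting cost on $I$. Let $\mathrm{OPT}^I_r$ be the optimum for the losses in $I$, starting from the origin.

**Lemma 8.** *Let $r\ge\rho$. Appending one round to $I$ increases $\mathrm{OPT}^I_r-\mathrm{OPT}^I_\rho$ by at most $2$. Moreover, if $H(v)\le\mathrm{OPT}_\rho+b$, then for every interval $I$,*
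$$
\mathrm{OPT}^I_r-\mathrm{OPT}^I_\rho\le b+5r(1+P(v)).
$$

*Proof.* Appending round $t$ changes each optimum by an amount between $\min_{\mathcal X}f_t$ and $\max_{\mathcal X}f_t$. These differ by at most $2$.

For the second claim, replace $v$ on $I$ by a path attaining $\mathrm{OPT}_\rho^I$. The two junctions have total length at most $4$. Comparing $v$ with this trajectory gives
$$
H_I(v)\le\mathrm{OPT}_\rho^I+\rho(P(v)+4)+b .
$$
Combine this with $\mathrm{OPT}^I_r\le H_I(v)+r(1+P(v))$. ∎

**Theorem 9.** *For every $\lambda\ge1$, there is a deterministic fully online learner with $P(x)=O(\alpha(1+P^\star))$ and, for all $u$,*
$$
C_\lambda(x)\le C_\lambda(u)+O\Big(\alpha\lambda\sqrt{(1+P^\star)(1+P(u))}\Big).
$$

*Proof.* Take $\rho_j=\lambda$. End epoch $j$ as soon as its rounds $I$ satisfy
$$
\mathrm{OPT}^I_{\kappa\alpha\lambda}-\mathrm{OPT}^I_\lambda>\alpha\lambda4^j .
$$
The overshoot is at most $2$, so Lemma 7 applies to every epoch. Lemma 8, with $v=u^\star$ and $b=0$, shows that the test can fire only if $4^j<5\kappa(1+P^\star)$. Hence every epoch has $4^j=O(1+P^\star)$. The movement bound follows from (9) and a geometric sum.

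Let $P_j$ be the path length of $u$ inside epoch $j$. Then $\mathrm{OPT}^I_{r_i}\le H_I(u)+r_i(1+P_j)$. In Lemma 7, choose the largest $i\le j$ with $4^i\le1+P_j$. This gives
$$
C_{8\lambda}(z^{(j)})\le H_I(u)+O\big(\alpha\lambda(2^j\sqrt{1+P_j}+P_j)\big).
$$
Summing over epochs,
$$
C_\lambda(x)\le H(u)+O\Big(\alpha\lambda\big(\sqrt{(1+P^\star)(1+P(u))}+P(u)\big)\Big).
$$
This proves the claim when $P(u)\le P^\star$. Otherwise, apply the last display to $u^\star$ and use $H(u^\star)\le C_\lambda(u)$. ∎

### 5.3 Instance-Optimal Movement

On noisy losses, $P^\star$ can be linear in $T$, because the offline optimum exploits the noise. The benchmark $M_c^\star$ tolerates such fluctuations. To match it, we start with a large slack and reduce it only when the losses certify that $M_c^\star$ is large.

**Theorem 10.** *For every $c\ge2$, there is a deterministic fully online learner such that, on every loss sequence and for all $u$,*
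$$
P(x)=O\big(\alpha(1+M_c^\star)\big),\qquad\mathcal R_T(u)=O\Big(c\sqrt{\alpha T(1+P(u))}\,\log(2+M_c^\star)\Big).
$$

*Proof.* If $\alpha>T$, it suffices to stay at the origin. Otherwise take $\lambda=1$ and, for $i\ge0$, define
$$
\rho_i=2^{-i}c\sqrt{T/\alpha},\qquad r_i=\kappa\alpha\rho_i,\qquad b_i=\alpha\rho_i4^i=\frac{c^2T}{\rho_i}=2^ic\sqrt{\alpha T}.
$$
The prices used by $\mathcal A(\rho_j,j)$ are exactly $r_0,\dots,r_j$. End epoch $j$ as soon as its rounds $I$ satisfy
$$
\mathrm{OPT}^I_{r_j}-\mathrm{OPT}^I_{\rho_i}>b_i\qquad\text{for some }i\ge j. \tag{10}
$$
The left side is at most $2T$, so only finitely many $i$ need checking. For the same reason, the test can fire only when $\rho_j>c^2/2\ge2$. All epochs therefore have $\rho_j\ge1$, as (9) requires.

*Movement.* Let $v$ attain $M_c^\star$. By (1) and the inequality of arithmetic and geometric means,
$$
H(v)\le\mathrm{OPT}_{\rho_i}+\rho_i+b_i/4 .
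$$
If (10) holds, Lemma 8 gives
$$
\tfrac34b_j\le\tfrac34b_i<6r_j(1+M_c^\star),
$$
so $4^j<8\kappa(1+M_c^\star)$. Thus every epoch has $4^j=O(1+M_c^\star)$, and the number of epochs is $J=O(\log(2+M_c^\star))$.

At the end of any epoch, Lemma 8 also gives
$$
\mathrm{OPT}^I_{r_j}-\mathrm{OPT}^I_{\rho_i}\le b_i+2\le2b_i\qquad(i\ge j). \tag{11}
$$
The case $i=j$ verifies the hypothesis of Lemma 7. Hence $P(x)=O(\alpha\sum_j4^j)=O(\alpha(1+M_c^\star))$.

*Regret.* We claim that, for every $i\ge0$,
$$
C_{8\rho_j}(z^{(j)})\le\mathrm{OPT}^I_{r_i}+O(b_i).
$$
For $i\le j$ this is Lemma 7, since $\alpha\rho_j2^{i+j}=b_i$. For $i>j$, combine the case $i=j$ with (11) and $\mathrm{OPT}^I_{\rho_i}\le\mathrm{OPT}^I_{r_i}$.

Let $P_j$ be the path length of $u$ inside the epoch, and choose $i$ with $4^i\le1+P_j<4^{i+1}$. The epoch then costs at most $H_I(u)+O(c\sqrt{\alpha T(1+P_j)})$. Summing over the $J$ epochs in (9) completes the proof. ∎

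**Remarks.** The theorem covers stochastic losses with adversarial shifts, a setting in which Mhaisen and Iosifidis (2026a) tested laziness experimentally. Let $f_t(x)=\langle g_t,x\rangle$ with $\|g_t\|\le1$. Let $\mu_t$ be the conditional mean of $g_t$ given the past, and let $a_t$ be a predictable minimizer of $\langle\mu_t,\cdot\rangle$ over $\mathcal X$.

For the analysis only, run Ader on the vectors $(g_t-\mu_t)/2$, and call its iterates $\hat x_t$. By (3),
$$
H(a)-H(u)\le\sum_t\langle g_t-\mu_t,a_t-\hat x_t\rangle+2\gamma\sqrt{T(1+P(u))}\qquad\text{for all }u .
$$
The first sum is a martingale with second moment at most $16T$. For $c\ge4\gamma$, Lemma 2 and Theorem 10 therefore give
$$
\mathbb EP(x)=O\big(\alpha(1+\mathbb EP(a))\big).
$$
If the mean changes at most $n$ times, the expected movement is $O(d(1+n))$ for every horizon. The learner knows neither $n$ nor the change times, and it keeps its regret guarantee on all sequences.

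## 6 RELATED WORK

**Look-ahead.** Argue et al. (2020) and Sellke (2020) proved the competitive ratio $O(\min\{d,\sqrt{d\log T}\})$. Both build on the use of Steiner points by Bubeck et al. (2020), who obtained the $\sqrt{d\log T}$ bound for nested bodies. The conjugate work function and its average are Sellke's. His movement bound corresponds to $\rho=0$ in (6), where the subtracted term is only $\sum_t\min f_t$.

The closest precedent for Theorem 6 is Lazy Capacity Provisioning (Lin et al., 2013). Its one-dimensional analysis charges both movement and excess cost to the movement of the optimum. Our update can be read as a work function algorithm applied to a smoothed work function, and (4) resembles the extended-cost method (Koutsoupias and Papadimitriou, 1995). The hitting-cost argument is of be-the-leader type (Kalai and Vempala, 2005).

**Fully online.** Recent bounds for SOCO adapt to gradient norms, varying movement prices, and subintervals (Qiu et al., 2026; Jacobsen et al., 2026). They are dimension-free, so they can be smaller than ours in high dimension. For gradients of constant norm, they still grow as $\sqrt T$. Bounds in terms of the path length of the per-round minimizers (Yang et al., 2016) use a quantity that is at least $P^\star$, and is linear in $T$ in our opening example.

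Including each expert's movement in its loss follows Zhang et al. (2021). Deriving martingale inequalities from regret bounds, as we do with (3), follows Rakhlin and Sridharan (2017). Andrew et al. (2013), Daniely and Mansour (2019), and Zhang et al. (2026) study regret together with a competitive ratio for total cost.

**Other forms of laziness.** Sherman and Koren (2021) and Mhaisen and Iosifidis (2026b) count changes of action. Wang et al. (2021) and Patel (2026) study movement budgets. Our benchmark is instead determined by the realized losses. In this respect it is closer to the competitive recourse of Bhattacharya et al. (2023), although (1) constrains the whole trajectory rather than each action separately.

## 7 CONCLUSION

A slack in the functional Steiner point makes both movement and excess cost proportional to the movement of the offline optimum. This yields horizon-free dynamic regret. It also yields a learner that competes with the shortest minimax-admissible trajectory, with optimal exponents of $d$ in both movement and regret.

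Two questions remain. In fixed dimension, the extra regret factor needed for instance-optimal movement lies between $\sqrt{\log\log T}$ and $\log T$. Our algorithms also use the full loss functions and average solutions of offline problems, and we do not know whether a cheap first-order update can give the same guarantees.
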